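# Best Possible Bounds from the Chromatic Numbers of Weight Ranges for the Weighted Vertex Coloring Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the score and the number of colors of optimal solutions to the weighted vertex coloring problem (WVCP). Goudet, Grelier and Lesaint bounded both quantities using the chromatic number of each weight class. We give bounds that use the chromatic numbers of all subgraphs induced by ranges of consecutive weight values. They are never worse than the earlier bounds, and they are computed in polynomial time once these chromatic numbers, or upper estimates of them, are given. We then prove that they are best possible for this information: for every instance, each bound is attained by an instance with the same weight values and the same chromatic numbers on all ranges. From the same information, we also determine the least number of colors to which an exact model can safely be restricted.

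## 1 Introduction

The weighted vertex coloring problem (WVCP), also called max-coloring, describes the grouping of conflicting jobs into batches when a batch lasts as long as its longest job. It arises in scheduling [Demange *et al.*, 2007], buffer management [Pemmaraju and Raman, 2005] and satellite communications [Prais and Ribeiro, 2000]. Exact models need a bound on the number of colors, and a smaller bound gives a smaller model.

An instance $P=(G,w)$ consists of a non-empty graph $G$ and positive integer vertex weights. A solution $S$ is a partition of the vertices into non-empty independent sets, called colors. The weight of a color is the largest weight of its vertices, and the score $f(S)$ is the total weight of the colors, which is to be minimized. Let $w_1>\dots>w_m$ be the weight values of $P$, and let $\chi_{ab}$ be the chromatic number of the subgraph induced by the weights $w_a,\dots,w_b$. Theorem 1 of [Goudet *et al.*, 2023] states that an optimal solution $S^*$ with $k$ colors satisfies

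$$k\le\sum_{a=1}^m\chi_{aa}\qquad\text{and}\qquad f(S^*)\le\sum_{a=1}^m\chi_{aa}w_a. \tag{1}$$

Several other bounds are known. [Guan and Zhu, 1997] bound $k$ by the first-fit chromatic number. [Demange *et al.*, 2007] bound it by the maximum degree plus one and by $1+m(\chi(G)-1)$. For bipartite graphs, recoloring the lightest colors of an optimal solution shows that color weights decay geometrically, which gives a bound logarithmic in $w_1/w_m$ (see [Pemmaraju and Raman, 2005; de Werra *et al.*, 2009]). For the score, [Pemmaraju and Raman, 2005] and [Epstein and Levin, 2012] group the weights into geometric ranges and color each range separately. With optimal colorings of the ranges, the latter method is within a factor $e$ of the optimum. Our upper bounds combine this grouping with the recoloring argument.

In this paper, we determine the largest score and the largest number of colors that an optimal solution can have, given the weight values and the numbers $\chi_{ab}$. We first define two quantities $D$ and $K$ from these data and show how to compute them (Section 2). We then prove that $f(S^*)\le D$ and $k\le K$, which implies (1) and the bound $1+m(\chi(G)-1)$ (Section 3). Our main result is that $D$ and $K$ are attained for all data, whether the $\chi_{ab}$ are known exactly or only estimated (Section 4). To our knowledge, these extremal values had not been determined. Finally, we derive the best bound on the number of colors of *some* optimal solution, for the same data (Section 5). Our optimality claims concern only bounds based on these data. The degree and first-fit bounds use other information and can be smaller on a given instance.

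## 2 Chromatic Tables and Admissible Profiles

This section defines the new bounds and gives a procedure to compute them. A vertex of weight $w_j$ has *level* $j$. A *range* $[a,b]$ is a set of levels $\{a,\dots,b\}$ with $1\le a\le b\le m$. We write $\mathrm{opt}(G)$ for the optimal score of a weighted graph, with value $0$ for the empty graph. Passing to an induced subgraph never increases $\mathrm{opt}$.

### 2.1 Chromatic Tables

Chromatic numbers are NP-hard to compute, so the following definition allows for estimates.

**Definition 1.** *A* table *$T$ consists of positive integer weights $w_1>\dots>w_m$, a positive integer $q_{ab}$ for each range $[a,b]$, and positive integers $\ell_1,\dots,\ell_m$. With $\ell_0=0$, they must satisfy*

$$q_{ab}\le q_{a'b'}\quad\text{whenever }[a,b]\subseteq[a',b'], \tag{T1}$$

$$0\le \ell_b-\ell_{a-1}\le q_{ab}\quad\text{for every range }[a,b]. \tag{T2}$$

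*An instance* fits *$T$ if its weight values are $w_1,\dots,w_m$, and $\chi_{ab}\le q_{ab}$ and $\chi_{1j}\ge\ell_j$ for all $[a,b]$ and $j$. The* exact table *of an instance is given by $q_{ab}=\chi_{ab}$ and $\ell_j=\chi_{1j}$.*

An exact table satisfies (T2) because $\chi_{1,a-1}\le\chi_{1b}\le\chi_{1,a-1}+\chi_{ab}$, where $\chi_{1,0}=0$. Upper estimates from a heuristic such as TabuCol [Hertz and de Werra, 1987] also give a table. It suffices to lower each $q_{ab}$ to the least estimate of a range containing $[a,b]$ and to take $\ell_1=\dots=\ell_m=1$.

Given a table, we set $D_{m+1}=0$ and

$$D_a=\min_{a\le b\le m}\,(q_{ab}w_a+D_{b+1})\qquad(a=m,\dots,1). \tag{2}$$

Thus $D_a$ is the least cost of a partition of $[a,m]$ into ranges, where $[i,j]$ costs $q_{ij}w_i$. We have $D_a\ge D_{a+1}$. This is clear if the minimum in (2) is reached at $b=a$. Otherwise it follows from $q_{ab}w_a\ge q_{a+1,b}w_{a+1}$.

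A *profile* is a vector $n=(n_1,\dots,n_m)$ of non-negative integers. We write

$$N_j=\sum_{i\le j}n_i,\qquad C_a=\sum_{i\ge a}n_iw_i,\qquad N_0=C_{m+1}=0,$$

and call $N_m$ the *size* and $C_1$ the *cost* of $n$. In the profile of a solution, $n_j$ is the number of colors of weight $w_j$. The size is then the number of colors and the cost is the score.

**Definition 2.** *A profile is* admissible *for $T$ if*

$$N_j\ge\ell_j\qquad(1\le j\le m), \tag{A1}$$

$$C_a\le D_a\qquad(1\le a\le m). \tag{A2}$$

*We set $D(T)=D_1$. We let $K(T)$ be the largest size of an admissible profile, and $F_k(T)$ the least cost of an admissible profile of size $k$.*

There are finitely many admissible profiles by (A2), and $n_j=\ell_j-\ell_{j-1}$ is one of them. Indeed, it satisfies (A1). If $b$ reaches the minimum in (2), then (T2) and downward induction give $C_a\le(\ell_b-\ell_{a-1})w_a+C_{b+1}\le D_a$. Hence $K(T)$ is well defined and $K(T)\ge\ell_m$.

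### 2.2 Greedy Procedure

Algorithm 1 distributes $k$ colors over the levels. It starts from the lightest level and gives each level as many colors as (A1) and (A2) allow.

> **Algorithm 1** LIGHTFILL
>
> **Input:** table $T$, values $D_1,\dots,D_m$, integer $k\ge\ell_m$.
> **Output:** a profile, or *failure*.
>
> $r\leftarrow k$; $C\leftarrow0$
> **for** $a$ **from** $m$ **down to** $1$ **do**
> $\quad n_a\leftarrow\min\{\,r-\ell_{a-1},\ \lfloor (D_a-C)/w_a\rfloor\,\}$
> $\quad r\leftarrow r-n_a$; $C\leftarrow C+n_aw_a$
> **if** $r=0$ **then return** $n$ **else return** *failure*

**Lemma 1.** *Let $k\ge\ell_m$. Algorithm 1 succeeds if and only if $k\le K(T)$. In that case it returns an admissible profile of size $k$ and cost $F_k(T)$ such that, for every level $a$,*

$$N_{a-1}=\ell_{a-1}\quad\text{or}\quad D_a-C_a<w_a. \tag{3}$$

*Proof.* Before step $a$ we have $r\ge\ell_a\ge\ell_{a-1}$ and $C\le D_{a+1}\le D_a$. Hence $n_a\ge0$, and after the step $r\ge\ell_{a-1}$ and $C\le D_a$. If the algorithm succeeds, the values of $r$ and $C$ after step $a$ are $N_{a-1}$ and $C_a$. The profile is then admissible of size $k$, so $k\le K(T)$.

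Conversely, let $k\le K(T)$. In an admissible profile of size greater than $\ell_m$, decrease the last non-zero entry by one. No $C_a$ increases, and each $N_j$ that decreases was equal to $N_m>\ell_m\ge\ell_j$. The profile thus stays admissible. Repeating this step shows that an admissible profile of size $k$ exists. Let $n$ be one of least cost.

Suppose that (3) fails for some $a$, so that $N_{a-1}>\ell_{a-1}$ and $C_a+w_a\le D_a$. Let $i<a$ be the largest index with $n_i>0$. Decrease $n_i$ by one and increase $n_a$ by one.

- The sum $N_j$ changes only for $i\le j<a$. It decreases by one from the value $N_{a-1}>\ell_{a-1}\ge\ell_j$.
- The sum $C_j$ decreases strictly for $j\le i$ and is unchanged for $j>a$. For $i<j\le a$ it becomes $C_a+w_a\le D_a\le D_j$.

The new profile is admissible, has size $k$ and is cheaper, a contradiction. So $n$ satisfies (3).

Admissibility gives $n_a\le N_a-\ell_{a-1}$ and $n_a\le\lfloor(D_a-C_{a+1})/w_a\rfloor$. By (3), one of these is an equality. Downward induction on $a$ now shows that Algorithm 1 computes exactly $n$. □

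Let $M=\sum_a q_{aa}$. We shall see that $K(T)\le M$. Recurrence (2) and a binary search on $k$ therefore give $D(T)$ and $K(T)$ in $O(m^2+m\log M)$ arithmetic operations.

## 3 Bounds on Optimal Solutions

Theorem 1 states the new bounds, and Corollary 1 compares them with earlier ones.

**Theorem 1.** *Let $P$ be an instance that fits a table $T$, and let $S^*$ be an optimal solution of $P$ with $k$ colors. The profile of $S^*$ is admissible. In particular,*

$$\ell_m\le k\le K(T)\qquad\text{and}\qquad F_k(T)\le f(S^*)\le D(T).$$

*Proof.* The colors of weight at least $w_j$ cover all vertices of levels $1,\dots,j$. Hence $N_j\ge\chi_{1j}\ge\ell_j$, which is (A1).

Take a partition of $[a,m]$ into ranges of total cost $D_a$. Color the vertices of each range $[i,j]$ with at most $q_{ij}$ colors, using separate colors for different ranges. This colors all vertices of level at least $a$ with score at most $D_a$.

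Let $U$ be the union of the colors of $S^*$ of weight at most $w_a$. These colors have total weight $C_a$. All vertices of $U$ have level at least $a$, so $U$ can be recolored with score at most $D_a$ while the other colors are kept. Since $S^*$ is optimal, $C_a\le D_a$, which is (A2). □

**Corollary 1.** *Every table $T$ satisfies*

$$K(T)\le\sum_{a=1}^m q_{aa}\qquad\text{and}\qquad D(T)\le\sum_{a=1}^m q_{aa}w_a. \tag{4}$$

*Both inequalities are strict if $q_{ab}w_a<\sum_{j=a}^b q_{jj}w_j$ for some range $[a,b]$. Moreover, with $q=q_{1m}$,*

$$K(T)\le 1+m(q-1)\qquad\text{and}\qquad K(T)\le q\Big(1+\ln\frac{w_1}{w_m}\Big). \tag{5}$$

*Proof.* Let $\delta_1=1/w_1$, and $\delta_a=1/w_a-1/w_{a-1}>0$ for $a\ge2$. For an admissible profile, summation by parts gives

$$N_m=\sum_a\frac{C_a-C_{a+1}}{w_a}=\sum_a C_a\delta_a\le\sum_aD_a\delta_a=\sum_a\frac{D_a-D_{a+1}}{w_a}. \tag{6}$$

Taking $b=a$ in (2) gives $D_a-D_{a+1}\le q_{aa}w_a$, and (4) follows.

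Suppose that $q_{ab}w_a<\sum_{j=a}^bq_{jj}w_j$. The partition into $[a,b]$ and single levels shows that $D_1<\sum_jq_{jj}w_j$. Then $D_j-D_{j+1}<q_{jj}w_j$ for some $j$, so the first inequality of (4) is strict as well.

Taking $b=m$ in (2) gives $D_a\le qw_a$, hence $n_aw_a+C_{a+1}\le qw_a$. So $n_a\le q$, and $n_a\le q-1$ if $C_{a+1}>0$. Only the last non-zero entry of $n$ can therefore equal $q$, which proves the first bound of (5). The second follows from (6), since $w_1\delta_1=1$ and $w_a\delta_a=1-w_a/w_{a-1}\le\ln(w_{a-1}/w_a)$ for $a\ge2$. □

For an exact table, (4) gives (1), and the first bound of (5) is that of [Demange *et al.*, 2007]. The gain over (1) can be large. With weight values $1,\dots,m$, the bounds in (1) are at least $m$ and $m(m+1)/2$. The new ones are at most $\chi(G)(1+\ln m)$ and $\chi(G)\,m$.

As an example, take the weights $10,8,6,2,1$, and let $q_{ab}$ be $3,4,4,6,6$ for ranges of $1,2,3,4,5$ levels respectively. Recurrence (2) gives $(D_1,\dots,D_5)=(48,35,24,8,3)$. If the $q_{ab}$ are only upper estimates, we take all $\ell_j=1$, and the largest size for which Algorithm 1 succeeds is $10$, with profile $(1,2,2,2,3)$. If they are exact, then $\ell=(3,4,4,6,6)$ and the largest size is $9$, with profile $(3,1,0,2,3)$. Table 1 compares the bounds.

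| Bound | Colors | Score |
|---|---|---|
| $1+m(\chi(G)-1)$ and $\chi(G)\,w_1$ | 26 | 60 |
| [Goudet *et al.*, 2023] | 15 | 81 |
| Theorem 1, upper estimates | 10 | 48 |
| Theorem 1, exact values | 9 | 48 |

Table 1: Upper bounds for the example.

## 4 Extremal Instances

This section proves that the inequalities of Theorem 1 cannot be improved for any table.

**Theorem 2.** *Let $T$ be a table.*

1. *Some instance that fits $T$ has optimal score $D(T)$.*
2. *For every integer $k$ with $\ell_m\le k\le K(T)$, some instance that fits $T$ has an optimal solution with exactly $k$ colors and score $F_k(T)$.*

*If $T$ is the exact table of some instance, then all these instances can be chosen with exact table $T$.*

Consequently, among all instances with given weight values and given numbers $\chi_{ab}$, the largest optimal score is $D(T)$. The numbers of colors that occur in their optimal solutions are exactly the integers from $\chi_{1m}$ to $K(T)$.

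### 4.1 Staircase Graphs

Fix a table $T$ and a profile $n$ with $n_1\ge1$. The *labels* of level $j$ form the set

$$R_j=\{c\in\mathbb Z:\ c\ge1,\ N_{j-1}\le c\le N_j\}.$$

Thus $|R_1|=n_1$, and $|R_j|=n_j+1$ for $j\ge2$. Consecutive levels share exactly one label, and

$$c\le d\quad\text{whenever }c\in R_i,\ d\in R_j\text{ and }i<j. \tag{7}$$

**Definition 3.** *The* staircase graph *$H(T,n)$ has a vertex $(j,c,x)$ of weight $w_j$ for each level $j$, each label $c\in R_j$, and each vector $x$ that assigns a value $x_{ab}\in\{1,\dots,q_{ab}\}$ to every range $[a,b]$ containing $j$. Two vertices $(i,c,x)$ and $(j,d,y)$ are adjacent if and only if $c\ne d$ and $x_{ab}\ne y_{ab}$ for every range $[a,b]$ containing both $i$ and $j$.*

Every level is non-empty. The labels form a legal coloring of the whole graph, and the coordinate $x_{ab}$ is a legal coloring of the levels $a,\dots,b$ with $q_{ab}$ colors. Imposing several colorings through coordinates is the usual idea of the categorical product of graphs (see [Hell and Nešetřil, 2004]). The additional feature here is the arrangement of the labels. By (7), a single vertex of a color controls both the levels and the labels that the color reaches.

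### 4.2 Lower Bound on the Score

The next lemma bounds the score of every solution of a staircase graph. Its proof finds a common neighbor of one representative of each color, as in the classical argument of [Zykov, 1949].

**Lemma 2.** *Let $\psi_1,\dots,\psi_{m+1}$ and $\tau_1,\dots,\tau_{m+1}$ be real numbers with $\psi_{m+1}=\tau_{m+1}=\tau_1=0$. Suppose that, for all $1\le a\le b\le m$,*

$$0\le\tau_a\le w_a, \tag{L1}$$

$$\psi_a\le n_aw_a+\psi_{a+1}, \tag{L2}$$

$$\psi_a+\tau_a\le q_{ab}w_a+\psi_{b+1}+\tau_{b+1}. \tag{L3}$$

*Then $\mathrm{opt}(H(T,n))\ge\psi_1$.*

*Proof.* Let $X_j$ be the subgraph induced by the vertices of level at least $j$. Let $Y_j$ be the subgraph induced by the vertices of label greater than $N_{j-1}$. Then $Y_j\subseteq X_j$ and $X_1=Y_1=H(T,n)$, while $X_{m+1}$ and $Y_{m+1}$ are empty. We prove by downward induction on $j$ that

$$\mathrm{opt}(X_j)\ge\psi_j+\tau_j\qquad\text{and}\qquad\mathrm{opt}(Y_j)\ge\psi_j.$$

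Both statements hold for $j=m+1$, so let $j\le m$. If $n_j=0$, then $Y_j=Y_{j+1}$ and the second statement follows from (L2). It remains to prove $\mathrm{opt}(Z)\ge t$ in two cases:

- $Z=X_j$ and $t=\psi_j+\tau_j$;
- $Z=Y_j$ and $t=\psi_j$, with $n_j\ge1$.

In both cases $X_{j+1}\subseteq Z\subseteq X_j$. For $Z=Y_j$, this holds because the labels of the levels beyond $j$ are at least $N_j>N_{j-1}$.

Let $R$ be the set of labels that occur at level $j$ in $Z$. Then $Z$ contains every vertex $(j,c,x)$ with $c\in R$. If $Z=X_j$ and $j\ge2$, then $|R|=n_j+1$. Otherwise $|R|=n_j$ and $t=\psi_j$. Conditions (L1)–(L3) therefore give

$$t\le|R|\,w_j+\psi_{j+1},\qquad t\le q_{jb}w_j+\psi_{b+1}+\tau_{b+1}\quad(j\le b\le m). \tag{8}$$

Let $S$ be any solution of $Z$. Each color of $S$ that meets level $j$ has weight $w_j$. In each such color, choose a vertex for which the pair (level, label) is lexicographically largest, and call it a *witness*. By (7), a witness has both the largest level and the largest label in its color. We claim that at least one of the following holds.

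- **(a)** At least $|R|$ witnesses have label at most $N_j$.
- **(b)** For some $b$ with $j\le b\le m$, at least $q_{jb}$ witnesses have level at most $b$.

Suppose that both fail. All labels in $R$ are at most $N_j$, so some $c\in R$ is the label of no witness. For each range $[a,b]$ containing $j$, fewer than $q_{jb}$ witnesses have their level in $[a,b]$, and $q_{jb}\le q_{ab}$ by (T1). We can thus choose $x_{ab}\in\{1,\dots,q_{ab}\}$ different from the corresponding coordinate of each of these witnesses. The vertex $(j,c,x)$ belongs to $Z$ and is adjacent to every witness. But its own color meets level $j$ and so contains a witness. This contradiction proves the claim.

In case (a), at least $|R|$ colors of weight $w_j$ are disjoint from $Y_{j+1}$. The other colors cover $Y_{j+1}$, so

$$f(S)\ge|R|\,w_j+\mathrm{opt}(Y_{j+1})\ge|R|\,w_j+\psi_{j+1}.$$

In case (b), at least $q_{jb}$ colors of weight $w_j$ are disjoint from $X_{b+1}$. The other colors cover $X_{b+1}$, so

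$$f(S)\ge q_{jb}w_j+\mathrm{opt}(X_{b+1})\ge q_{jb}w_j+\psi_{b+1}+\tau_{b+1}.$$

In both cases $f(S)\ge t$ by (8). □

### 4.3 Proof of Theorem 2

We first add cliques to the staircase graph so that it fits $T$. Let $Q_1$ be a clique with $\ell_j-\ell_{j-1}$ vertices of level $j$ for each $j$. If $T$ is an exact table, we also use cliques $Q_2,\dots,Q_m$. Here $Q_i$ has $q_{ij}-q_{i,j-1}$ vertices of level $j$ for each $j\ge i$, with $q_{i,i-1}=0$. For an exact table this formula also describes $Q_1$. Let $G(T,n)$ be the disjoint union of $H(T,n)$ and these cliques.

The clique $Q_1$ has $\ell_j$ vertices in $[1,j]$, and $\ell_b-\ell_{a-1}\le q_{ab}$ vertices in $[a,b]$. Now let $T$ be exact. The number of vertices of $Q_i$ in $[a,b]$ is

- $0$ if $i>b$;
- $q_{ib}\le q_{ab}$ if $a\le i\le b$, with equality for $i=a$;
- $q_{ib}-q_{i,a-1}\le q_{ab}$ if $i<a$, by subadditivity of the chromatic number.

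Hence $G(T,n)$ fits $T$, and its exact table is $T$ whenever $T$ is exact. In all cases, each added clique has at most $\ell_j$ vertices in $[1,j]$.

*Proof of statement 1.* Take $n_a=q_{aa}$, $\psi_a=D_a$ and $\tau_a=0$. Condition (L1) is trivial, and (L2) and (L3) follow from (2). Lemma 2 gives $\mathrm{opt}(G(T,n))\ge D_1$, and Theorem 1 gives equality. □

*Proof of statement 2.* Let $n$ be the profile returned by Algorithm 1 for $k$. It satisfies $n_1\ge\ell_1\ge1$.

Color each vertex of $H(T,n)$ by its label. In each added clique, list the vertices by non-increasing weight and give color $c$ to the $c$-th vertex. By (A1), every vertex of level $j$ receives a color at most $N_j$. A color $c$ with $N_{j-1}<c\le N_j$ therefore contains no vertex of level less than $j$. It does contain a vertex of level $j$ of $H(T,n)$, so its weight is $w_j$. This solution has profile $n$, hence $k$ colors and score $C_1=F_k(T)$.

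To prove that it is optimal, we apply Lemma 2 with the following values for $1\le a\le m+1$:

$$\psi_a=C_a,\qquad \tau_a=\begin{cases}D_a-C_a&\text{if }N_{a-1}>\ell_{a-1},\\ 0&\text{if }N_{a-1}=\ell_{a-1}.\end{cases}$$

We have $\psi_{m+1}=\tau_{m+1}=\tau_1=0$. Condition (L1) follows from (A2) and (3), and (L2) holds with equality. For (L3), fix a range $[a,b]$ and distinguish two cases.

If $N_b>\ell_b$, then $\psi_{b+1}+\tau_{b+1}=D_{b+1}$. By (A2) and (2),

$$\psi_a+\tau_a\le D_a\le q_{ab}w_a+D_{b+1}=q_{ab}w_a+\psi_{b+1}+\tau_{b+1}.$$

If $N_b=\ell_b$, then $\tau_{b+1}=0$. The definition of $\tau_a$ and (L1) give $\tau_a\le(N_{a-1}-\ell_{a-1})w_a$. We also have $C_a-C_{b+1}\le(N_b-N_{a-1})w_a$. Adding these inequalities and using (T2),

$$\psi_a+\tau_a-\psi_{b+1}\le(\ell_b-\ell_{a-1})\,w_a\le q_{ab}w_a.$$

So (L3) holds in both cases. Lemma 2 gives $\mathrm{opt}(G(T,n))\ge C_1$, and the solution is optimal. □

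## 5 Number of Colors in Exact Models

The constraint programming models of [Goudet *et al.*, 2023] search among solutions with at most $\kappa$ colors. They only need one optimal solution to meet this limit, so $\kappa$ can sometimes be smaller than $K(T)$. Let $\widehat T$ be the table obtained from $T$ by replacing each weight $w_j$ with $Mw_j+1$, where $M=\sum_aq_{aa}$.

**Corollary 2.** *Every instance that fits $T$ has an optimal solution with at most $K(\widehat T)$ colors. Some instance that fits $T$ has no optimal solution with fewer than $K(\widehat T)$ colors. If $T$ is an exact table, this instance can be chosen with exact table $T$.*

*Proof.* The change of weights is a bijection between the instances that fit $T$ and those that fit $\widehat T$, and it preserves the numbers $\chi_{ab}$. It turns the score of a solution $S$ into $\widehat f(S)=Mf(S)+|S|$.

Let $S_0$ be optimal for $f$ with as few colors as possible. Theorem 1 and Corollary 1 give $|S_0|\le M$. Scores are integers, so $f(S)>f(S_0)$ implies

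$$\widehat f(S)\ge Mf(S_0)+M+1>\widehat f(S_0).$$

The optimal solutions for $\widehat f$ are therefore exactly the optimal solutions for $f$ with the fewest colors. The statements follow from Theorems 1 and 2 applied to $\widehat T$. □

For example, consider a path on four vertices with weights $2,1,1,2$ in this order. Its exact table has $q_{11}=1$ and $q_{22}=q_{12}=2$. We find $K(T)=3$ and $K(\widehat T)=2$. The path does have optimal solutions, of score $4$, with three colors and with two.

## 6 Conclusion

We determined the largest score and the largest number of colors of an optimal WVCP solution, given the weight values and the chromatic numbers of all weight ranges. The resulting bounds are never worse than those of [Goudet *et al.*, 2023], are easy to compute from a table, and are attained for every table. The same method gives the least number of colors that is safe for all instances fitting a table.

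The staircase graphs can be exponentially large in $m$, so better bounds may hold when the number of vertices or the degree is also taken into account. We have not treated unions of non-consecutive weight classes, and we have not measured the effect of the new bounds on solver running times.

## References

[de Werra *et al.*, 2009] Dominique de Werra, Marc Demange, Bruno Escoffier, Jérôme Monnot, and Vangelis Th. Paschos. Weighted coloring on planar, bipartite and split graphs: Complexity and approximation. *Discrete Applied Mathematics*, 157(4):819–832, 2009.

[Demange *et al.*, 2007] Marc Demange, Dominique de Werra, Jérôme Monnot, and Vangelis Th. Paschos. Time slot scheduling of compatible jobs. *Journal of Scheduling*, 10(2):111–127, 2007.

[Epstein and Levin, 2012] Leah Epstein and Asaf Levin. On the max coloring problem. *Theoretical Computer Science*, 462:23–38, 2012.

[Goudet *et al.*, 2023] Olivier Goudet, Cyril Grelier, and David Lesaint. New bounds and constraint programming models for the weighted vertex coloring problem. In *Proceedings of the 32nd International Joint Conference on Artificial Intelligence*, 2023.

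[Guan and Zhu, 1997] D. J. Guan and Xuding Zhu. A coloring problem for weighted graphs. *Information Processing Letters*, 61(2):77–81, 1997.

[Hell and Nešetřil, 2004] Pavol Hell and Jaroslav Nešetřil. *Graphs and Homomorphisms*. Oxford University Press, 2004.

[Hertz and de Werra, 1987] Alain Hertz and Dominique de Werra. Using tabu search techniques for graph coloring. *Computing*, 39:345–351, 1987.

[Pemmaraju and Raman, 2005] Sriram V. Pemmaraju and Rajiv Raman. Approximation algorithms for the max-coloring problem. In *Automata, Languages and Programming (ICALP 2005)*, pages 1064–1075. Springer, 2005.

[Prais and Ribeiro, 2000] Marcelo Prais and Celso C. Ribeiro. Reactive GRASP: An application to a matrix decomposition problem in TDMA traffic assignment. *INFORMS Journal on Computing*, 12(3):164–176, 2000.

[Zykov, 1949] Alexander A. Zykov. On some properties of linear complexes. *Matematicheskii Sbornik*, 24(66):163–188, 1949.
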